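\documentclass{scrarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[british]{babel}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\sing}{s}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
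\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Higher relaxation times of non-reversible\\ Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eberle and L\"orler proved that the $L^2$-relaxation time of a continuous-time Markov process with an invariant probability measure is comparable to $1/s_1$, where $s_1\le s_2\le\dots$ are the singular values of the generator of the two-point motion on mean-zero functions. We extend their theorem to all singular values. The time $t_k$ at which the $k$-th singular value of the transition semigroup on mean-zero functions falls to $1/e$ satisfies $c/s_{k^2}\le t_k\le C/s_k$ with universal constants. The index $k^2$ is optimal, and the index $k$ is optimal up to a constant factor.

For $k=1$ we find the optimal upper bound. The relaxation time to precision $\eps$ is at most $(\pi/2+2\log(1/\eps))/s_1$, and for no $\eps\in(0,1)$ can this be improved.

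We also show that, for every $\delta\in(0,1)$, the chi-square distance to equilibrium at time $t$, averaged over the starting point, is at most $C_\delta\sum_k e^{-(1-\delta)ts_k}$. For Langevin dynamics with a smooth potential whose Hessian is bounded below, we obtain dimension-free bounds on higher relaxation times that do not involve the Poincar\'e constant.

\medskip
\noindent\textbf{Keywords:} Singular values; two-point motion; non-reversible; relaxation time; Gearhart--Pr\"uss theorem.

\noindent\textbf{MSC Subject Classification:} 60J25, 60J35, 47B06, 47D07.
\end{abstract}

\section{Introduction}

Consider a Markov process in continuous time on a Polish space $S$, with transition function $(p_t)_{t\ge0}$ and an invariant probability measure $\mu$ that is not a point mass. Throughout, the transition semigroup $(P_t)_{t\ge0}$ is strongly continuous on $L^2(\mu)$. We regard $P_t$ and its generator $\calL$ as operators on the space $L^2_0(\mu)$ of functions with mean zero. The \emph{relaxation time} to precision $\eps\in(0,1)$ is
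\[
 t_\rel(P,\eps)\ =\ \inf\{t\ge0:\norm{P_t}\le\eps\}\,,\qquad t_\rel(P)\ =\ t_\rel(P,1/e)\,.
\]

Without reversibility, the eigenvalues of $\calL$ do not determine the order of this time. Chatterjee \cite{Cha} introduced the \emph{singular value gap} $\sing(\calL)=\inf\norm{\calL f}/\norm f$, which governs the convergence of time averages, see also \cite{Xu}. Eberle and L\"orler \cite{EL} discovered that the averaging can be removed by passing to two independent copies of the process. This \emph{two-point motion} has the generator $\calL^{(2)}=\calL\otimes I+I\otimes\calL$ on $L^2_0(\mu\otimes\mu)$, and by \cite[Theorem 12]{EL},
\begin{equation}\label{eq:EL}
 t_\rel(P)\ \ge\ \frac{1-e^{-1}}{\sing(\calL^{(2)})}\,,\qquad
 t_\rel(P,\eps)\ \le\ \frac{\pi+2\log(1/\eps)}{\sing(\calL^{(2)})}\,.
\end{equation}

These inequalities describe the slowest observable. In the reversible theory one has much more, since the $k$-th eigenvalue of $\calL$ gives the $k$-th singular value of $P_t$ for every $k$. This is the source of mixing time bounds by sums over the spectrum. It also allows one to separate a few slow modes from a rapidly relaxing remainder.

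\begin{example}[Multimodal targets]
For a Langevin diffusion in a potential with several deep wells, the relaxation time is dominated by rare transitions between the wells. It says nothing about how quickly the other degrees of freedom equilibrate. For the reversible, overdamped dynamics this information is contained in the higher eigenvalues, see \cite{KLV} for consequences in sampling. We treat the non-reversible, kinetic dynamics in Section~\ref{ssec:langevin}.
\end{example}

The purpose of this paper is to show that the two-point motion controls every singular value of $P_t$. Let $t_k(P)$ be the first time at which $P_t$ is within distance $1/e$ of the operators of rank less than $k$, so that $t_1(P)=t_\rel(P)$. Let $\sing_k(\calL^{(2)})$ be the $k$-th smallest singular value of $\calL^{(2)}$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro}
 \frac{1-e^{-1}}{\sing_{k^2}(\calL^{(2)})}\ \le\ t_k(P)\ \le\ \frac{C}{\sing_k(\calL^{(2)})}\qquad\text{for all }k\in\N\,,
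\end{equation}
with a universal constant $C$. No compactness, normality or sector condition is required. The discrepancy between the two indices is unavoidable, see Section~\ref{ssec:indices}. It has little effect on bounds for mixing times, where the index enters through its logarithm. Theorem~\ref{thm:trace} provides such a bound in the form
\[
 \int\chi^2\bigl(p_t(x,\cdot)\mid\mu\bigr)\,\mu(\diff x)\ \le\ C_\delta\sum_{k\ge1}e^{-(1-\delta)t\sing_k(\calL^{(2)})}\,,\qquad\delta\in(0,1)\,.
\]
For $k=1$ we determine the best possible upper bound. By Theorem~\ref{thm:sharp}, the term $\pi$ in \eqref{eq:EL} can be replaced by $\pi/2$, and the resulting inequality is optimal for each $\eps\in(0,1)$.\medskip

The proof of \eqref{eq:EL} tests $\calL^{(2)}$ on $g\otimes\overline g$, where $g$ is an approximate eigenfunction of $\calL$ for an imaginary eigenvalue $i\lambda$. It then applies Wei's quantitative Gearhart--Pr\"uss theorem \cite{Wei}. We use the same test functions, as well as Wei's cutoff in time. For $k=1$ it suffices to rule out approximate eigenfunctions. For $k>1$ they have to be counted, simultaneously over all frequencies $\lambda$. We show that the number of slow modes of $P_t$ is controlled by the integral over $\lambda$ of their multiplicity, while the two-point motion controls the integral of the \emph{square} of the multiplicity. This gives \eqref{eq:intro} up to a constant factor in the index. To remove that factor we split off the true eigenvalues near the imaginary axis. In what remains, every approximate eigenvalue is highly degenerate, and the square compensates for the loss.

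Among related works, Blunck and Weis \cite{BW} estimate ideal norms of \emph{analytic} semigroups through the resolvent. Van Belle and Klimovsky \cite{vBK} express hitting times of finite chains through the singular value decomposition of the one-point generator. Helffer, Sj\"ostrand and Viola \cite{HSV} show that the prefactor in Wei's theorem is optimal. The improvement of \eqref{eq:EL} therefore has to come from the product structure, and we obtain it from a Cauchy--Schwarz inequality of Haagerup \cite{Haa}.

Section~\ref{sec:results} contains the general results and Section~\ref{sec:examples} the examples, including those that establish optimality. The corresponding proofs follow in Sections~\ref{sec:proofs} and~\ref{sec:proofsex}.

\section{Singular values and higher relaxation times}\label{sec:results}

\subsection{Higher singular values of the two-point motion}\label{ssec:higher}

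All Hilbert spaces are separable and complex. Complexifying a real operator does not change the following quantities.

\begin{definition}
Let $B$ be a closed, densely defined operator, $T$ a bounded operator, and $k\in\N$.
\begin{enumerate}[(i)]
\item The $k$-th \emph{smallest singular value} of $B$ and the $k$-th \emph{largest singular value} of $T$ are
\[
 \sing_k(B)=\inf_{\substack{E\subseteq\dom(B)\\ \dim E=k}}\ \max_{\substack{f\in E\\ \norm f=1}}\norm{Bf}\,,\qquad
 a_k(T)=\sup_{\dim E=k}\ \min_{\substack{f\in E\\ \norm f=1}}\norm{Tf}\,,
\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. We write $\sing=\sing_1$ and $N(B,r)=\#\{k:\sing_k(B)<r\}$.
\item The \emph{$k$-th relaxation time} is
\[
 t_k(P,\eps)\ =\ \inf\{t\ge0:a_k(P_t)\le\eps\}\,,\qquad t_k(P)\ =\ t_k(P,1/e)\,.
\]
\end{enumerate}
\end{definition}

Let $|B|=(B^*B)^{1/2}$. By the min-max principle, $N(B,r)$ is the rank of the spectral projection $1_{[0,r)}(|B|)$, and $\#\{k:a_k(T)>\eps\}$ is the rank of $1_{(\eps,\infty)}(|T|)$. Moreover,
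\[
 a_k(T)\ =\ \inf\{\norm{T-F}:\rank F<k\}\,.
\]
The map $t\mapsto a_k(P_t)$ is non-increasing. For reversible processes, $t_k(P)=1/\sing_k(\calL)$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that for all $k\in\N$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
 \frac{1-\eps}{\sing_{k^2}(\calL^{(2)})}\ \le\ t_k(P,\eps)\ \le\ \frac{C\,\lceil\log(1/\eps)\rceil}{\sing_k(\calL^{(2)})}\,.
\end{equation}
Furthermore,
\begin{equation}\label{eq:main2}
 t_{400k}(P,\eps)\ \le\ \frac{13\,\lceil\log(1/\eps)\rceil}{\sing_k(\calL^{(2)})}\,.
\end{equation}
\end{theorem}

The proof gives $C=10^8$, a value we have not tried to optimise. As \eqref{eq:main2} shows, its size comes from insisting on the same index on both sides. Letting $k\to\infty$ in \eqref{eq:main} gives a qualitative consequence.

\begin{corollary}
The operators $P_t$, $t>0$, are all compact if and only if $\sing_k(\calL^{(2)})\to\infty$. Some $P_t$ has essential norm less than one if and only if $\sing_k(\calL^{(2)})>0$ for some $k$.
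\end{corollary}

Where $t_k(P)$ lies between the two bounds in \eqref{eq:main} depends on how the slow modes are distributed over frequencies. For the generator $A$ of a contraction semigroup and $r>0$, set
\[
 W(A,r)\ =\ \frac1r\int_\R N(A-i\lambda,r)\diff\lambda\ \in\ [0,\infty]\,.
\]
The integrand is measurable because each $\sing_k(A-i\lambda)$ is continuous in $\lambda$. This quantity determines the number of slow modes up to constant factors in number and time.

\begin{theorem}[Gearhart--Pr\"uss theorem with multiplicities]\label{thm:count}
For all $t>0$,
\[
 \frac1{30}\,W\Bigl(\calL,\frac1{4t}\Bigr)\ \le\ \#\{k:a_k(P_t)>1/e\}\ \le\ 30\,W\Bigl(\calL,\frac3t\Bigr)\,.
\]
\end{theorem}

\subsection{Convergence in chi-square distance}\label{ssec:chi}

Let
\[
 d_2(t)^2\ =\ \int\chi^2\bigl(p_t(x,\cdot)\mid\mu\bigr)\,\mu(\diff x)\ =\ \sum_{k\ge1}a_k(P_t)^2\,.
\]
Both expressions equal the squared Hilbert--Schmidt norm of $P_t$ on $L^2_0(\mu)$, which may be infinite. For a random walk on a finite group with uniform $\mu$, the integrand does not depend on $x$, so $d_2(t)$ is also the worst-case $L^2$-distance to equilibrium.

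\begin{theorem}\label{thm:trace}
For each $\delta\in(0,1)$ there is a finite constant $C_\delta$, depending only on $\delta$, such that
\[
 d_2(t)^2\ \le\ C_\delta\sum_{k\ge1}\exp\bigl(-(1-\delta)\,t\sing_k(\calL^{(2)})\bigr)\qquad\text{for all }t>0\,.
\]
In particular, with a universal constant $C'$,
\begin{equation}\label{eq:mix}
 \inf\{t>0:d_2(t)\le1/e\}\ \le\ C'\,\sup_{k\ge1}\frac{\log(k+1)}{\sing_k(\calL^{(2)})}\,.
\end{equation}
\end{theorem}

The factor $1-\delta$ cannot be replaced by a number greater than one, see Example~\ref{ex:circle}.

\begin{remark}
For finite chains, Bernstein's inequality \cite{Ber} bounds $d_2(t)^2$ by the trace of $e^{t(\calL+\calL^*)}$. That bound ignores the antisymmetric part of $\calL$, so it cannot detect acceleration by non-reversibility. The bound of Theorem~\ref{thm:trace} retains this part.
\end{remark}

\subsection{The optimal upper bound for the relaxation time}\label{ssec:sharp}

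\begin{theorem}\label{thm:sharp}
For all $t\ge0$ we have $\norm{P_t}\le\exp\bigl(\frac\pi4-\frac t2\sing(\calL^{(2)})\bigr)$. Consequently,
\begin{equation}\label{eq:sharp}
 t_\rel(P,\eps)\ \le\ \frac{\pi/2+2\log(1/\eps)}{\sing(\calL^{(2)})}\qquad\text{for all }\eps\in(0,1)\,.
\end{equation}
Moreover, the generator $\calL^{(n)}$ of $n$ independent copies, acting on $L^2_0(\mu^{\otimes n})$, satisfies $\sing(\calL^{(n)})=\sing(\calL^{(2)})$ for all $n\ge2$.
\end{theorem}

Thus nothing is gained from the singular value gap of more than two copies. Theorem~\ref{thm:OU} below shows that the numerator in \eqref{eq:sharp} is optimal for every $\eps$. We make no such claim for the numerator $1-\eps$ of the lower bound.

\section{Examples}\label{sec:examples}

\subsection{Optimality of the indices}\label{ssec:indices}

\begin{example}[Weakly coupled blocks]
Let $k\ge2$ and $\eta\in(0,1/2)$. On $\{1,\dots,k\}\times\{0,1\}$, resample the first coordinate uniformly at rate $\eta$ and the second at rate $1$. This chain is reversible. On $L^2_0(\mu)$, the operator $-\calL$ has the eigenvalue $\eta$ with multiplicity $k-1$, followed by the eigenvalue $1$. Hence
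\[
 t_k(P)=1\,,\qquad\sing_{k^2-1}(\calL^{(2)})=2\eta\,,\qquad\sing_{k^2}(\calL^{(2)})=1\,.
\]
Letting $\eta\downarrow0$ shows that the lower bound in \eqref{eq:main} fails with $k^2-1$ in place of $k^2$, whatever the constant.
\end{example}

\begin{example}[Fast rotation with noise]\label{ex:circle}
Let $\calL f=f''+bf'$ on $\R/(2\pi\Z)$ with $b\ge2$, cf.\ \cite[Example 16]{EL}. In the Fourier basis one finds $t_k(P)=\lceil k/2\rceil^{-2}$. Since $\sing_k(\calL)\ge b$, the singular values of $\calL$ itself give no upper bound of the form $C/\sing_k(\calL)$. Those of $\calL^{(2)}$ are
\[
 \bigl((j^2+j'^2)^2+b^2(j+j')^2\bigr)^{1/2},\qquad(j,j')\in\Z^2\setminus\{0\}\,.
\]
For fixed $l$ and large $b$ this yields $\sing_l(\calL^{(2)})=2\lceil l/2\rceil^2$, and so $t_k(P)\sing_l(\calL^{(2)})\ge l^2/(2k^2)$. The upper bound in \eqref{eq:main} can therefore hold with $\sing_{l(k)}$ in place of $\sing_k$ only if $l(k)=O(k)$. Also, $d_2(t)^2\ge2e^{-2t}$ and $\sing(\calL^{(2)})=2$. Letting $t\to\infty$ shows that Theorem~\ref{thm:trace} fails for $\delta<0$.
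\end{example}

\subsection{Ornstein--Uhlenbeck processes}

Let $\Gamma\in\R^{d\times d}$ be such that $\Gamma+\Gamma^\top$ is negative definite. The equation
\begin{equation}\label{eq:OU}
 \diff X_t\ =\ \Gamma^\top X_t\diff t+(-\Gamma-\Gamma^\top)^{1/2}\diff W_t\,,
\end{equation}
driven by a standard Brownian motion, defines an elliptic diffusion with invariant measure $\mathcal N(0,I_d)$.

\begin{theorem}\label{thm:OU}
For every $\eps\in(0,1)$, the supremum of $t_\rel(P,\eps)\sing(\calL^{(2)})$ over all $d\in\N$ and all processes \eqref{eq:OU} equals $\pi/2+2\log(1/\eps)$.
\end{theorem}

The drift we construct discretises a translation on an interval, the model used in \cite{HSV}. We add damping in the middle of the interval and a fast rotation.

\subsection{Langevin dynamics with several wells}\label{ssec:langevin}

Let $U\in C^\infty(\R^d)$ with $e^{-U}$ integrable, and let $\nu\propto e^{-U}$. Langevin dynamics with friction $\gamma>0$ has the invariant measure $\mu=\nu\otimes\mathcal N(0,I_d)$ and the generator
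\[
 \calL\ =\ v\cdot\nabla_x-\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v)\,.
\]
Let $\calL_x=\Delta-\nabla U\cdot\nabla$ be the overdamped generator on $L^2_0(\nu)$, and put $m_k=\sing_k(\calL_x)$. If the spectrum is discrete, $m_k$ is the $k$-th non-zero eigenvalue of $-\calL_x$.

\begin{theorem}\label{thm:langevin}
Suppose that $\nabla^2U\ge-KI_d$ with $K\ge0$, and that $m_k>0$. Then, with the constant $C$ of Theorem~\ref{thm:main},
\[
 t_k(P)\ \ge\ \frac{1-e^{-1}}{\sqrt{m_k}}\qquad\text{and}\qquad
 t_{k^2}(P)\ \le\ C\left(\frac{3\gamma}{m_k}+\frac{6+4K/m_k}{\gamma}\right).
\]
\end{theorem}

For $k=1$ this is the known order, see \cite{CLW,EL}. For general $k$, if $K=O(m_k)$ and $\gamma=\sqrt{m_k}$, then all but at most $k^2-1$ modes relax in time $O(m_k^{-1/2})$, however small $m_1,\dots,m_{k-1}$ are. Semiclassical analysis \cite{HHS} gives much finer information for a fixed Morse potential at low temperature. The bound above is non-asymptotic and independent of the dimension.

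\section{Proofs for main results}\label{sec:proofs}

Let $A$ generate a strongly continuous contraction semigroup $(Q_t)$ on a Hilbert space $H$. On the space $\HS(H)$ of Hilbert--Schmidt operators, with norm $\norm\cdot_2$, consider the contraction semigroup
\[
 \Phi_tX\ =\ Q_tXQ_t^*\,,
\]
and denote its generator by $\calG$. Write $gh^*$ for the operator $f\mapsto\langle f,h\rangle g$. Then
\[
 \calG(gh^*)\ =\ (Ag)h^*+g(Ah)^*\qquad\text{for }g,h\in\dom(A)\,.
\]

We will apply this to $H=L^2_0(\mu)$ and $Q_t=P_t$. Since $P_t$ commutes with complex conjugation, identifying operators with their kernels turns $\Phi_t$ into the restriction of $P_t\otimes P_t$ to $L^2_0(\mu)\otimes L^2_0(\mu)$. In this case, therefore,
\begin{equation}\label{eq:restrict}
 \sing_k(\calL^{(2)})\ \le\ \sing_k(\calG)\qquad\text{for all }k\in\N\,.
\end{equation}

\subsection{Counting approximate eigenfunctions}

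For a given $r>0$ let $\Pi_\lambda=1_{[0,r)}(|A-i\lambda|)$. This projection has rank $N(A-i\lambda,r)$, its range lies in $\dom(A)$, and $\norm{(A-i\lambda)\Pi_\lambda}\le r$.

\begin{lemma}\label{lem:wei}
For all $r>0$, $t\ge0$ and orthonormal $f_1,\dots,f_l\in H$,
\[
 \sum_{j=1}^l\norm{Q_tf_j}^2\ \le\ l\,e^{\pi-2rt}+2\,W(A,r)\,.
\]
\end{lemma}

The case $W(A,r)=0$ is Wei's theorem \cite[Theorem 1.3]{Wei}.

\begin{proof}
We may assume that $b=e^{rt-\pi/2}\ge1$ and, by density, that $f_j\in\dom(A)$. Let $\chi$ be the cutoff function of Lemma~\ref{lem:cutoff} in the appendix, and set $V_\lambda f=\int e^{-i\lambda s}\chi(s)Q_sf\diff s$. For $f\in\dom(A)$, integration by parts gives $(A-i\lambda)V_\lambda f=-\int e^{-i\lambda s}\chi'(s)Q_sf\diff s$. By Lemma~\ref{lem:cutoff} and Plancherel's theorem,
\begin{align*}
 \frac r2\bigl(b^2\norm{Q_tf_j}^2-1\bigr)\ &\le\ \int(r^2\chi^2-\chi'^2)(s)\,\norm{Q_sf_j}^2\diff s\\
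 &=\ \frac1{2\pi}\int_\R\Bigl(r^2\norm{V_\lambda f_j}^2-\norm{(A-i\lambda)V_\lambda f_j}^2\Bigr)\diff\lambda\,.
\end{align*}
By the spectral theorem, the last integrand is at most $r^2\norm{\Pi_\lambda V_\lambda f_j}^2$. Its sum over $j$ is thus at most
\[
 r^2\norm{\Pi_\lambda V_\lambda}_2^2\ \le\ r^2\Bigl(\int\chi\Bigr)^2\rank\Pi_\lambda\ \le\ (1+\sqrt2)^2\,b^2\,N(A-i\lambda,r)\,.
\]
Integrate, divide by $rb^2/2$, and use $(1+\sqrt2)^2<2\pi$.
\end{proof}

Next we show that a fixed vector has substantial overlap with $\Pi_\lambda$ only for a set of frequencies of length $O(r)$. Let $R_\lambda=(r+i\lambda-A)^{-1}$. Then $\Pi_\lambda=R_\lambda B_\lambda$, where $B_\lambda=(r+i\lambda-A)\Pi_\lambda$ has norm at most $2r$. Taking adjoints gives $\Pi_\lambda=B_\lambda^*R_\lambda^*$. By Plancherel's theorem,
\[
 \int_\R\norm{R_\lambda^*f}^2\diff\lambda\ =\ 2\pi\int_0^\infty e^{-2rt}\norm{Q_t^*f}^2\diff t\ \le\ \frac\pi r\norm f^2\,.
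\]
Consequently, for every $Y\in\HS(H)$,
\begin{equation}\label{eq:overlap}
 \norm{\Pi_\lambda Y}_2^2\ \le\ 4r^2\norm{R_\lambda^*Y}_2^2\qquad\text{and}\qquad\int_\R4r^2\norm{R_\lambda^*Y}_2^2\diff\lambda\ \le\ 4\pi r\norm Y_2^2\,.
\end{equation}

\begin{lemma}\label{lem:square}
For all $r>0$ and $\theta\in(0,1)$,
\[
 \frac1r\int_\R N(A-i\lambda,r)^2\diff\lambda\ \le\ \frac{4\pi}{1-\theta^2}\,N(\calG,2r/\theta)\,.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P=1_{[0,2r/\theta)}(|\calG|)$. We may assume that its range has a finite orthonormal basis $Y_1,\dots,Y_n$. Fix $\lambda$, and let $E$ be the orthogonal projection onto a subspace of $\Ran\Pi_\lambda$ of finite dimension $p$. The operators $X$ with $X=EXE$ form a subspace $\mathcal X\subseteq\dom(\calG)$ of dimension $p^2$. With $D=(A-i\lambda)E$ we have $\calG X=DX+XD^*$ on $\mathcal X$, since the terms containing $\lambda$ cancel. Thus $\norm{\calG X}_2\le2r\norm X_2$, which implies $\norm{X-\mathcal PX}_2\le\theta\norm X_2$. Summing over an orthonormal basis $(X_\alpha)$ of $\mathcal X$ gives
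\[
 (1-\theta^2)p^2\ \le\ \sum_\alpha\norm{\mathcal PX_\alpha}_2^2\ =\ \sum_{j=1}^n\norm{EY_jE}_2^2\ \le\ \sum_{j=1}^n\norm{\Pi_\lambda Y_j}_2^2\,.
\]
Take the supremum over $p$ and apply \eqref{eq:overlap}.
\end{proof}

Suppose that $0<\sigma<\infty$ and $\sigma\le\sing_k(\calG)$, so that $N(\calG,\sigma)\le k-1$. Since $N\le N^2$ for integers, the two lemmas with $r=\theta\sigma/2$ yield
\begin{equation}\label{eq:key}
 \frac1l\sum_{j=1}^l\norm{Q_tf_j}^2\ \le\ e^{\pi-\theta\sigma t}+\frac{8\pi}{1-\theta^2}\,\frac{k-1}l
\end{equation}
for all $\theta\in(0,1)$, $t\ge0$ and orthonormal $f_1,\dots,f_l$.

\subsection{Removing the loss in the index}

For $k>1$, the bound \eqref{eq:key} is informative only if $l$ is considerably larger than $k$. Two further lemmas allow us to reach $l=k$. The first says that, in the absence of eigenvalues, the counting function grows at least linearly. It is proved by the classical method of perturbation determinants \cite[Chapter IV]{GK}. A related phenomenon for matrices appears in \cite{DS}.

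\begin{lemma}\label{lem:growth}
Suppose that $A$ has no eigenvalue in the disc $\{|z|<R\}$. Then
\[
 N(A,r)\ \le\ 90\,\frac rR\,N(A,R)\qquad\text{for all }r\in(0,R/4)\,.
\]
\end{lemma}

\begin{proof}
Put $m=N(A,r)$ and $n=N(A,R)$. We may assume that $n<\infty$. The spectrum of $|A|$ in $[0,R)$ then consists of finitely many eigenvalues, and none of them is zero. So $A$ is bounded below. Since $(0,\infty)$ lies in the resolvent set and boundary points of the spectrum are approximate eigenvalues, $A$ is invertible. Hence $A=U|A|$ with $U$ unitary. Define
\[
 \widetilde A\ =\ U\max(|A|,R)\ =\ A+F\,,\qquad F\ =\ U(R-|A|)_+\,.
\]
Then $\norm{\widetilde A^{-1}}\le1/R$, $\norm F\le R$ and $\rank F=n$. For $|z|<R$ let
\[
 D(z)\ =\ (z-A)(z-\widetilde A)^{-1}\ =\ I+F(z-\widetilde A)^{-1}\,,\qquad d(z)\ =\ \det D(z)\,.
\]
The function $d$ is holomorphic. It has no zeros because $D(z)$ is injective. We estimate $|d(x)/d(0)|$ from both sides at $x=2r<R/2$.

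\emph{Upper bound.} Recall that $|\det(I+T)|\le(1+\norm T)^{\rank T}$. For $|z|\le R/2$ we have $\norm{(z-\widetilde A)^{-1}}\le2/R$, and so $|d(z)|\le3^n$. Thus $u=n\log3-\log|d|$ is non-negative and harmonic on this disc. As $A$ generates a contraction semigroup, $\norm{(R/4-A)^{-1}}\le4/R$. The identity $D(R/4)^{-1}=I-F(R/4-A)^{-1}$ then gives $|d(R/4)|\ge5^{-n}$, that is, $u(R/4)\le n\log15$. Harnack's inequality states that $u(y)\ge\frac{R-2y}{R+2y}u(0)$ for $0\le y<R/2$. With $y=R/4$ it gives $u(0)\le3n\log15$, and with $y=x$,
\begin{equation}\label{eq:detupper}
 \log|d(x)/d(0)|\ =\ u(0)-u(x)\ \le\ \frac{4x}R\,u(0)\ \le\ 33\,\frac{nx}R\,.
\end{equation}

\emph{Lower bound.} Let $T=I-xA^{-1}$, $\widetilde T=I-x\widetilde A^{-1}$ and $Z=\widetilde T^{-1}T$. Since $A^{-1}-\widetilde A^{-1}=A^{-1}F\widetilde A^{-1}$, the rank of $Z-I$ is at most $n$. Moreover,
\[
 D(x)\ =\ TD(0)\widetilde T^{-1}\ =\ \widetilde T\,ZD(0)\,\widetilde T^{-1}\,,
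\]
whence $d(x)/d(0)=\det Z$. Dissipativity gives $\Re\langle A^{-1}f,f\rangle\le0$, so that
\[
 (1+x/R)^2\norm{Zf}^2\ \ge\ \norm{Tf}^2\ \ge\ \norm f^2+x^2\norm{A^{-1}f}^2\,.
\]
On the $m$-dimensional space $A\Ran1_{[0,r)}(|A|)$, the right-hand side is at least $5\norm f^2$. The operator $Z^*Z$ has at most $2n$ eigenvalues different from one, counted with multiplicity. All of them are at least $(1+x/R)^{-2}$, and at least $m$ of them are at least $5(1+x/R)^{-2}>1$. Therefore
\[
 \log|\det Z|\ =\ \tfrac12\log\det Z^*Z\ \ge\ \frac m2\log5-\frac{2nx}R\,.
\]
Together with \eqref{eq:detupper}, this yields $m\le\frac{140}{\log5}\,\frac{nr}R\le90\,\frac{nr}R$.
\end{proof}

The second lemma removes the eigenvalues near the imaginary axis. Each of them uses up one small singular value of $\calG$. Let $M$ be a closed subspace invariant under $(Q_t)$, and let $J$ be the orthogonal projection onto $M^\perp$. Then $Q_t'=JQ_t|_{M^\perp}$ is a strongly continuous contraction semigroup with $JQ_t=Q_t'J$. We denote the associated objects by $A'$, $\Phi'_t$ and $\calG'$.

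\begin{lemma}\label{lem:deflate}
Let $R>0$ and $N(\calG,15R)<\infty$. There is a finite-dimensional invariant subspace $M$ such that $A'$ has no eigenvalue with real part greater than $-R$, and
\[
 \dim M+N(\calG',4R)\ \le\ N(\calG,15R)\,.
\]
\end{lemma}

\begin{proof}
Every finite-dimensional invariant subspace $M$ lies in $\dom(A)$. Call it \emph{slow} if all eigenvalues of $A|_M$ have real part greater than $-R$. The zero subspace is slow.

Let $M$ be slow, of dimension $m$. By Schur triangularisation, $A|_M=B+D$ in a suitable orthonormal basis, where $B$ is triangular with purely imaginary diagonal, and $D$ is real and diagonal with $\norm D\le R$. The map $X\mapsto BX+XB^*$ on $\HS(M)$ has a kernel of dimension at least $m$. Indeed, if the diagonal entries of $B$ are distinct, its eigenvectors $g_j$ give $m$ linearly independent elements $g_jg_j^*$ of the kernel. The general case follows by perturbing the diagonal, since the dimension of the kernel is upper semicontinuous. On the kernel, $\calG X=DX+XD$. We obtain a subspace $\mathcal K\subseteq\HS(M)\subseteq\HS(H)$ with
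\begin{equation}\label{eq:K}
 \dim\mathcal K=m\qquad\text{and}\qquad\norm{\calG X}_2\le2R\norm X_2\quad\text{for }X\in\mathcal K\,.
\end{equation}

In particular $m\le N(\calG,15R)$, so we can choose a slow subspace $M$ of maximal dimension. If $A'g=zg$ with $g\ne0$ and $\Re z>-R$, then $Q_tg\in e^{zt}g+M$, and $M\oplus\C g$ is a larger slow subspace. Hence $A'$ has no such eigenvalue.

Let $\mathcal JX=JXJ$ be the orthogonal projection of $\HS(H)$ onto $\HS(M^\perp)$. It vanishes on $\mathcal K$ and satisfies $\mathcal J\Phi_t=\Phi_t'\mathcal J$, so it also intertwines the resolvents. For $Y\in\mathcal F=\Ran1_{[0,4R)}(|\calG'|)$ set
\[
 \widehat Y\ =\ (4R-\calG)^{-1}(4R-\calG')Y\,.
\]
Then $\mathcal J\widehat Y=Y$. Since $\calG$ is dissipative,
\[
 16R^2\norm{\widehat Y}_2^2+\norm{\calG\widehat Y}_2^2\ \le\ \norm{(4R-\calG)\widehat Y}_2^2\ \le\ 64R^2\norm Y_2^2\,.
\]
Now let $Z=X+\widehat Y$ with $X\in\mathcal K$ and $Y\in\mathcal F$. From $\mathcal JZ=Y$ we get $\norm Y_2\le\norm Z_2$, and then $\norm X_2\le3\norm Z_2$. So these $Z$ form a space of dimension $m+\dim\mathcal F$. By \eqref{eq:K}, they satisfy $\norm{\calG Z}_2\le(6R+8R)\norm Z_2$. This proves the claim.
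\end{proof}

\subsection{Proofs for Section \ref{ssec:higher}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Suppose that $a_k(P_t)\le\eps$. In this paragraph we let $P_t$ act on all of $L^2(\mu)$. The projection $E=1_{(\eps,1]}(|P_t|)$ has rank at most $k$, and its range contains the constants. Since $|P_t\otimes P_t|=|P_t|\otimes|P_t|$, we have $\norm{(P_t\otimes P_t)F}\le\eps\norm F$ whenever $(E\otimes E)F=0$. For $F$ of mean zero, this requirement consists of at most $k^2-1$ linear conditions. Every $k^2$-dimensional subspace of $\dom(\calL^{(2)})\cap L^2_0(\mu\otimes\mu)$ thus contains some $F\ne0$ with
\[
 (1-\eps)\norm F\ \le\ \norm{F-(P_t\otimes P_t)F}\ \le\ t\,\norm{\calL^{(2)}F}\,.
\]

\emph{Upper bounds.} Let $\sigma=\sing_k(\calL^{(2)})$. If $\sigma=0$ there is nothing to prove. If $\sigma=\infty$, then $\dim L^2_0(\mu)<k$ and $t_k(P,\eps)=0$. Otherwise, set $R=\sigma/15$ and $r=10^{-6}R$. By \eqref{eq:restrict}, $N(\calG,15R)\le k-1$. Take $M$ from Lemma~\ref{lem:deflate}, so that
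\[
 l\ :=\ k-\dim M\ \ge\ N(\calG',4R)+1\,.
\]
Lemma~\ref{lem:growth} applies to $A'-i\lambda$ for every $\lambda\in\R$. Combining it with Lemma~\ref{lem:square} for $\theta=1/2$, we obtain
\begin{align*}
 W(A',r)\ &\le\ \frac1r\int_\R N(A'-i\lambda,r)^2\diff\lambda\ \le\ 90^2\,\frac rR\cdot\frac1R\int_\R N(A'-i\lambda,R)^2\diff\lambda\\
 &\le\ 90^2\cdot10^{-6}\cdot\frac{16\pi}3\,N(\calG',4R)\ \le\ 0.14\,l\,.
\end{align*}
Let $T=3/r$. By Lemma~\ref{lem:wei}, all orthonormal $f_1,\dots,f_l\in M^\perp$ satisfy
\[
 \frac1l\sum_{j=1}^l\norm{Q'_Tf_j}^2\ \le\ e^{\pi-6}+0.28\ <\ e^{-1}\,.
\]
Lemma~\ref{lem:volume} in the appendix gives $a_l(Q'_{2nT})\le e^{-n}$ for all $n\in\N$. The operator $P_t-Q'_tJ=(I-J)P_t$ has rank at most $\dim M$, so $a_k(P_t)\le a_l(Q'_t)$. As $2T=9\cdot10^7/\sigma$, the upper bound in \eqref{eq:main} follows with $n=\lceil\log(1/\eps)\rceil$.

For \eqref{eq:main2}, use \eqref{eq:key} with $\theta=1/2$, $l=400k$ and $t=13/\sigma$. Its right-hand side is at most $e^{\pi-6.5}+2\pi/75<e^{-2}$, and Lemma~\ref{lem:volume} applies again.
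\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
If $a_l(P_t)>1/e$, there are orthonormal $f_1,\dots,f_l$ with $\norm{P_tf_j}>1/e$. Lemma~\ref{lem:wei} then gives $l(e^{-2}-e^{\pi-6})\le2W(\calL,3/t)$. This proves the upper bound.

For the lower bound, let $r=1/(4t)$ and $E=1_{(1/e,1]}(|P_t|)$ on $L_0^2(\mu)$. We may assume that $E$ has finite rank. A unit vector $g\in\Ran\Pi_\lambda$ satisfies $\norm{e^{-i\lambda t}P_tg-g}\le rt=1/4$. Hence $9/16\le\norm{P_tg}^2\le\norm{Eg}^2+e^{-2}$, and so $\norm{Eg}^2\ge0.42$. Summing over an orthonormal basis of $\Ran\Pi_\lambda$ gives $0.42\,N(\calL-i\lambda,r)\le\norm{\Pi_\lambda E}_2^2$. By \eqref{eq:overlap}, $0.42\,W(\calL,r)\le4\pi\rank E$, and $4\pi/0.42<30$.
\end{proof}

\subsection{Proofs for Section \ref{ssec:chi}}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Set
\[
 \theta=\sqrt{1-\delta}\,,\qquad\beta=\frac{\pi+\log2}{1-\theta}\,,\qquad D=\bigl\lceil8\pi e^{\beta-\pi}/\delta\bigr\rceil\,.
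\]
Fix $k$, and let $\sigma=\sing_k(\calL^{(2)})$ and $l=D(k-1)+1$. Suppose first that $0<\sigma<\infty$. At time $T=\beta/(\theta\sigma)$, the right-hand side of \eqref{eq:key} is at most $2e^{\pi-\beta}=e^{-\theta\beta}$. By Lemma~\ref{lem:volume} and monotonicity in time, $a_l(P_t)^2\le e^{-\theta\beta\lfloor t/T\rfloor}$, and thus
\[
 a_l(P_t)^2\ \le\ e^\beta e^{-(1-\delta)\sigma t}\,.
\]
This bound is trivially true if $\sigma=0$. It also holds if $\sigma=\infty$, because then $a_l(P_t)=0$. Since $a_j(P_t)$ is non-increasing in $j$, summing in blocks of length $D$ proves the first claim with $C_\delta=De^\beta$.

Let $\Lambda$ be the supremum in \eqref{eq:mix}. Then $d_2(t)^2\le C_{1/2}\sum_{k\ge1}(k+1)^{-t/(2\Lambda)}$, which is at most $e^{-2}$ once $t/\Lambda$ exceeds a universal constant.
\end{proof}

\subsection{Proofs for Section \ref{ssec:sharp}}

The following lemma rests on the argument behind Haagerup's Cauchy--Schwarz inequality for tensor products \cite{Haa}.

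\begin{lemma}\label{lem:dominate}
Let $(C_t)$ be a strongly continuous contraction semigroup on a Hilbert space. Then the generator of $(\Phi_t\otimes C_t)$ has singular value gap at least $\sing(\calG)$. In particular, $\sing(\calG-i\lambda)\ge\sing(\calG)$ for all $\lambda\in\R$.
\end{lemma}

\begin{proof}
We may assume that $\sigma=\sing(\calG)\in(0,\infty)$. By \eqref{eq:key} with $k=l=1$, the norm $\norm{Q_t}$ decays exponentially. So the strong integrals $\calR_\lambda=\int_0^\infty e^{i\lambda t}\Phi_t\diff t$ converge, and $\calR_0=-\calG^{-1}$ has norm $1/\sigma$.

Let $X=\sum_jx_ju_jv_j^*$ and $Y=\sum_ly_l\tilde u_l\tilde v_l^*$ be singular value decompositions. Then
\[
 \langle\Phi_tX,Y\rangle\ =\ \sum_{j,l}x_jy_l\,\langle Q_tu_j,\tilde u_l\rangle\,\overline{\langle Q_tv_j,\tilde v_l\rangle}\,.
\]
The Cauchy--Schwarz inequality in $(j,l,t)$ gives
\[
 |\langle\calR_\lambda X,Y\rangle|\ \le\ \bigl\langle\calR_0|X^*|,|Y^*|\bigr\rangle^{1/2}\bigl\langle\calR_0|X|,|Y|\bigr\rangle^{1/2}\ \le\ \sigma^{-1}\norm X_2\norm Y_2\,.
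\]
Thus $\norm{\calR_\lambda}\le1/\sigma$ for all $\lambda\in\R$.

By Sz.-Nagy's dilation theorem \cite[Theorem I.8.1]{SF}, $(C_t)$ is the compression of a strongly continuous unitary group $(U_t)$. In a spectral representation, $U_t$ is multiplication by $e^{it\lambda(\cdot)}$ for a real function $\lambda(\cdot)$. Then $\int_0^\infty\Phi_t\otimes U_t\diff t$ is multiplication by $\calR_{\lambda(\cdot)}$ and has norm at most $1/\sigma$. The same bound holds for its compression $\int_0^\infty\Phi_t\otimes C_t\diff t$, which is minus the inverse of the generator in question.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the decay bound we may assume that $\sigma=\sing(\calG)>0$. Lemma~\ref{lem:dominate} shows that $W(\calG,\sigma)=0$. We apply Lemma~\ref{lem:wei} with $l=1$ to the semigroup $(\Phi_t)$ in place of $(Q_t)$ and obtain
\[
 \norm{P_t}^2\ =\ \norm{\Phi_t}\ \le\ e^{\pi/2-\sigma t}\,.
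\]
By \eqref{eq:restrict}, this proves the decay bound and \eqref{eq:sharp}.

Next, decompose each factor $L^2(\mu)$ into the constants and $H=L^2_0(\mu)$. The $n$-point semigroup on $L^2_0(\mu^{\otimes n})$ becomes an orthogonal sum of copies of $P_t^{\otimes j}$ on $H^{\otimes j}$, $1\le j\le n$. The singular value gap of the generator is $\sing(\calL)$ for $j=1$ and $\sing(\calG)$ for $j=2$. For $j\ge3$ it is at least $\sing(\calG)$ by Lemma~\ref{lem:dominate}. Hence $\sing(\calL^{(n)})=\min(\sing(\calL),\sing(\calG))$ for every $n\ge2$.
\end{proof}

\section{Proofs for examples}\label{sec:proofsex}

\subsection{Bounds for Ornstein--Uhlenbeck processes}

\begin{proof}[Proof of Theorem~\ref{thm:OU}]
Let $T_*=\pi/2+2\log(1/\eps)$. By \eqref{eq:sharp}, the supremum is at most $T_*$. Fix $\delta\in(0,1/10)$ so small that $T=T_*-3\delta>\pi/2$. Choose a smooth function $\alpha$ on $[0,T]$ with
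\[
 \alpha(0)=\delta\,,\quad\alpha(T)=\tfrac\pi2-\delta\,,\quad0\le\alpha'\le1\,,\quad\alpha'=1\text{ wherever }|\alpha-\tfrac\pi4|\ge\delta\,.
\]
Set $V=1-\alpha'$, extended by zero to $\R$. Then $\int V=2\log(1/\eps)-\delta$. For $n\in\N$ and $h=T/n$, define $B\in\R^{n\times n}$ by
\[
 (Bf)_j\ =\ \frac{f_{j-1}-f_j}h-\frac12V(jh)f_j\,,\qquad1\le j\le n\,,\quad f_0=0\,.
\]
The matrix $B+B^\top$ is negative definite, and $e^{tB}$ has non-negative entries.

\emph{Step 1: The gap of $G=B\otimes I+I\otimes B$.} Let $p=\sqrt{\sin\alpha}$, $q=\sqrt{\cos\alpha}$ and $\kappa=\tan(\pi/4-\delta)-\delta>0$. Wherever $V\ne0$, both $\tan\alpha$ and $\cot\alpha$ are at least $\kappa+\delta$. Since $\alpha'+V=1$, it follows that
\begin{align*}
 p'+\tfrac12Vp\ &=\ \frac{\alpha'\cos\alpha+V\sin\alpha}{2p}\ \ge\ (\kappa+\delta)\frac{q^2}{2p}\,,\\
 -q'+\tfrac12Vq\ &=\ \frac{\alpha'\sin\alpha+V\cos\alpha}{2q}\ \ge\ (\kappa+\delta)\frac{p^2}{2q}\,.
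\end{align*}
Identify $p$ and $q$ with their vectors of values at $h,2h,\dots,nh$. Both functions are smooth and strictly positive on $[0,T]$. For large $n$ we therefore have, entrywise,
\[
 -Bp\ \ge\ \kappa\,\frac{q^2}{2p}\,,\qquad-B^\top q\ \ge\ \kappa\,\frac{p^2}{2q}\,.
\]
At the boundary, the missing neighbour only increases the left-hand sides. By the inequality of arithmetic and geometric means,
\[
 -G(p\otimes p)\ \ge\ \kappa\,q\otimes q\,,\qquad-G^\top(q\otimes q)\ \ge\ \kappa\,p\otimes p\,.
\]
The matrix $\calR=-G^{-1}=\int_0^\infty e^{tG}\diff t$ has non-negative entries. Hence $\calR(q\otimes q)\le\kappa^{-1}p\otimes p$ and $\calR^\top(p\otimes p)\le\kappa^{-1}q\otimes q$. Schur's test gives $\norm\calR\le1/\kappa$, that is, $\sing(G)\ge\kappa$.

\emph{Step 2: The norm of $e^{tB}$ at $t=T-\delta$.} Take a non-zero continuous function $\varphi\ge0$ with support in $(0,T-t)$, and let $f_j=\varphi(jh)$. If $(N_s)$ is a Poisson process of rate $1/h$, the Feynman--Kac formula reads
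\[
 (e^{tB}f)_j\ =\ \mathbb E\Bigl[\varphi(jh-hN_t)\exp\Bigl(-\frac12\int_0^tV(jh-hN_s)\diff s\Bigr)\Bigr].
\]
As $n\to\infty$, $\sup_{s\le t}|hN_s-s|\to0$ in probability. So the expectation equals $\varphi(jh-t)\exp(-\frac12\int_{jh-t}^{jh}V)+o(1)$, uniformly in $j$. Comparing Riemann sums, we find
\[
 \liminf_{n\to\infty}\,\norm{e^{tB}}\ \ge\ \exp\Bigl(-\frac12\int V\Bigr)\ =\ \eps\,e^{\delta/2}\,.
\]
We now fix $n$ such that $\sing(G)\ge\kappa$ and $\norm{e^{(T-\delta)B}}>\eps$.

\emph{Step 3: The diffusion.} Let $\omega=\norm B+1$ and
\[
 \Gamma\ =\ \begin{pmatrix}B&-\omega I\\ \omega I&B\end{pmatrix}.
\]
Then $\Gamma+\Gamma^\top$ is negative definite and $\sing(\Gamma)\ge1$. Also, $e^{t\Gamma}$ is the tensor product of $e^{tB}$ with a planar rotation. The transition semigroup of \eqref{eq:OU} maps $e_\xi(x)=\exp(\xi\cdot x-|\xi|^2/2)$ to $e_{e^{t\Gamma}\xi}$. On the $j$-th Wiener chaos it therefore acts as the restriction of $(e^{t\Gamma})^{\otimes j}$ to symmetric tensors. The first chaos gives $\norm{P_t}\ge\norm{e^{tB}}$, so $t_\rel(P,\eps)\ge T-\delta$.

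The two-point semigroup on $L^2_0(\mu\otimes\mu)$ is an orthogonal sum of restrictions of the semigroups $(e^{t\Gamma})^{\otimes j}$, $j\ge1$, to invariant subspaces. For $j=1$ the singular value gap is at least $1\ge\kappa$. For $j\ge2$, the semigroup $(e^{t\Gamma})^{\otimes j}$ is unitarily equivalent to $e^{tG}\otimes C_t$ with a contraction semigroup $(C_t)$. By Lemma~\ref{lem:dominate}, the gap is again at least $\kappa$. Altogether,
\[
 t_\rel(P,\eps)\sing(\calL^{(2)})\ \ge\ (T_*-4\delta)\bigl(\tan(\pi/4-\delta)-\delta\bigr)\,,
\]
and the right-hand side tends to $T_*$ as $\delta\downarrow0$.
\end{proof}

\subsection{Bounds for Langevin dynamics}

We carry out the hypocoercive computation of \cite{DMS,EL} on a subspace of finite codimension. Smooth compactly supported functions form a core for $\calL$ on $L^2(\mu)$, see \cite[Section 5.2]{HN}, and for $\calL_x$ on $L^2(\nu)$, see \cite[Section 3.2]{BGL}.

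\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
A function $g\in\dom(\calL_x)$, regarded as a function of $(x,v)$, belongs to $\dom(\calL)$ and satisfies $\norm{\calL g}=\norm{\nabla g}$. Hence $\norm{P_tg}\ge\norm g-t\norm{\nabla g}$. The min-max principle gives $a_k(P_t)\ge1-t\sqrt{m_k}$, which is the lower bound.

For the upper bound, let $\Pi$ denote integration over $v$. For $g\in C_c^\infty(\R^d)$ and $w=v\cdot\nabla g$, the formal adjoint of $\calL$ satisfies
\[
 -\calL^*w\ =\ \calL_xg+(v\otimes v-I_d):\nabla^2g+\gamma w\,.
\]
The last two terms are orthogonal to each other and are annihilated by $\Pi$. Their squared norms are $2\norm{\nabla^2g}^2$ and $\gamma^2\norm{\nabla g}^2$. By Bochner's identity, $\norm{\nabla^2g}^2\le\norm{\calL_xg}^2+K\norm{\nabla g}^2$. Therefore
\begin{equation}\label{eq:hypo}
 |\langle\Pi f,\calL_xg\rangle|\ \le\ \norm{\calL f}\norm{\nabla g}+\norm{f-\Pi f}\bigl(2\norm{\calL_xg}^2+(2K+\gamma^2)\norm{\nabla g}^2\bigr)^{1/2}
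\end{equation}
for $f\in C_c^\infty(\R^{2d})$. The Gaussian Poincar\'e inequality also gives $\gamma\norm{f-\Pi f}^2\le\norm{\calL f}\norm f$. By the core property, both inequalities extend to $f\in\dom(\calL)$ and $g\in\dom(\calL_x)$.

Let $j\in\N$ and $0<m\le\sing_j(\calL_x)$. Every $j$-dimensional subspace of $\dom(\calL)\cap L^2_0(\mu)$ contains a unit vector $f$ with $1_{[0,m)}(-\calL_x)\Pi f=0$. Then $\Pi f=\calL_xg$ for some $g$ with $\norm{\nabla g}^2\le\norm{\Pi f}^2/m$. Writing $\eta=\norm{\calL f}$, we deduce from \eqref{eq:hypo} that
\[
 1\ =\ \norm{\Pi f}^2+\norm{f-\Pi f}^2\ \le\ \frac{2\eta^2}m+\frac\eta\gamma\Bigl(5+\frac{4K+2\gamma^2}m\Bigr).
\]
An inequality $1\le a\eta^2+b\eta$ with $a,b>0$ implies $1/\eta\le\sqrt a+b$. Since $\sqrt{2/m}\le\gamma/m+1/\gamma$, we obtain
\begin{equation}\label{eq:langevinsk}
 \frac1{\sing_j(\calL)}\ \le\ \frac{3\gamma}m+\frac{6+4K/m}\gamma\,.
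\end{equation}

The two-point motion is Langevin dynamics for the potential $U(x)+U(y)$, which satisfies the same curvature bound. The spectral projection of $-\calL_x^{(2)}$ for $[0,m_k)$ has rank at most $k^2$ on $L^2(\nu\otimes\nu)$, and hence at most $k^2-1$ on mean-zero functions. So \eqref{eq:langevinsk} applies to $\calL^{(2)}$ with $j=k^2$ and $m=m_k$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\appendix
\section{Appendix}

We record two elementary facts used above. The first concerns Wei's cutoff function \cite{Wei}, in the form given in \cite[Appendix A]{EL}.

\begin{lemma}\label{lem:cutoff}
Let $r>0$, $\tau=\pi/(4r)$, $t\ge2\tau$ and $b=e^{rt-\pi/2}$. There is a non-negative $\chi\in C^1([0,t+2\tau])$, vanishing at both endpoints, such that $\int\chi\le(1+\sqrt2)b/r$ and
\[
 \int_0^{t+2\tau}(r^2\chi^2-\chi'^2)\,\psi\diff s\ \ge\ \frac r2\bigl(b^2\psi(t)-\psi(0)\bigr)
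\]
for every non-increasing function $\psi$.
\end{lemma}

\begin{proof}
Take
\[
 \chi(s)\ =\ \begin{cases}\sin(rs)&\text{on }[0,\tau],\\ e^{r(s-\tau)}/\sqrt2&\text{on }[\tau,t-\tau],\\ b\cos(r(s-t))&\text{on }[t-\tau,t+2\tau].\end{cases}
\]
Then $r\int\chi=(1+\sqrt2)b+1-\sqrt2$. On the three intervals, $h=r^2\chi^2-\chi'^2$ equals $-r^2\cos(2rs)$, $0$ and $r^2b^2\cos(2r(s-t))$, respectively. Hence $\int_0^\tau h\psi\ge-\frac r2\psi(0)$ and $\int_{t-\tau}^th\psi\ge\frac r2b^2\psi(t)$. On $[t,t+2\tau]$, the function $h$ has integral zero and $h\cdot(\psi-\psi(t+\tau))\ge0$. This interval therefore contributes a non-negative amount.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $T$ be a bounded operator and $q>0$. Suppose that $\frac1l\sum_{j=1}^l\norm{Tf_j}^2\le q$ for all orthonormal $f_1,\dots,f_l$. Then $a_l(T^n)^2\le q^n$ for all integers $n\ge0$.
\end{lemma}

\begin{proof}
By Hadamard's inequality and the inequality of arithmetic and geometric means, the Gram determinant of $Tf_1,\dots,Tf_l$ is at most $q^l$ for orthonormal $f_j$. By a change of basis, $T$ multiplies the Gram determinant of any $l$ vectors by at most $q^l$. So $T^n$ multiplies it by at most $q^{nl}$. On each $l$-dimensional subspace, the product of the squared singular values of $T^n$ is thus at most $q^{nl}$, and the smallest of them is at most $q^n$.
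\end{proof}

\end{document}
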